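# Exact Step-Size Thresholds and Convergence Rates for the Distributed Quasi-Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact step-size threshold for the distributed quasi-Newton method (DQN) of Shorinwa and Schwager on smooth convex problems, when the agents' inverse-Hessian estimates are bounded but otherwise arbitrary. We give it in closed form in three settings: fixed symmetric networks, directed time-varying networks, and uncoordinated step-sizes. It depends on neither the dimension nor the number of agents. In the first two settings it equals the centralized value $2/L$ precisely when the mixing rate is at most $\sqrt2-1$. Below the threshold, we prove an $O(1/k)$ last-iterate rate without strong convexity, and a linear rate under gradient dominance. Convergence persists when the estimates slowly become singular. Above the threshold, we construct strongly convex quadratic problems on which DQN does not converge. We also show that the previously stated step-size condition is not sufficient. The results extend to the equality-constrained method EC-DQN.

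## I. Introduction

Estimation, learning and control tasks over networks often require agents to minimize a sum of private objectives while exchanging messages only with their neighbors. When the sum is poorly conditioned, it is natural to let each agent rescale its step by a curvature estimate. These estimates differ between agents and change at every iteration, which can destabilize the exchange of information. The basic design question is how large a step the network can tolerate.

In DQN [1], agent $i$ tracks the average gradient and multiplies it by a matrix $0\prec C_i\preceq\gamma I$. The main result of [1] (Lemma 1 and Theorems 1 and 2 there) concerns $N$ convex, coercive, $L$-smooth objectives on $\mathbb R^n$ and a fixed mixing matrix with mixing rate $\lambda$. It asserts consensus and convergence of the objective, with no rate. For a common constant step-size $\alpha$, its hypothesis reads

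$$\alpha\gamma L<\frac{1-\lambda}{2\lambda^3\sqrt{\min\{n,N\}}}.\tag{1}$$

We replace (1) by conditions that are sufficient and, apart from the boundary value, necessary. The algorithm and its communication cost are unchanged. Our contributions are the following.

1. We find the exact threshold for $\alpha\gamma L$. On fixed symmetric networks without strongly negative eigenvalues, it is asymptotic to $2(1-\lambda)$ as $\lambda\to1$. This exceeds (1) by a factor of $4\sqrt{\min\{n,N\}}$. On directed time-varying networks it equals $(1-\lambda)^2/(2\lambda^3)$ for $\lambda\ge1/\sqrt5$.
2. We prove last-iterate rates for DQN and EC-DQN throughout the stable range. The step-size condition involves no strong convexity constant and no lower bound on the matrices $C_i$. The local objectives need not be coercive.
3. We give explicit non-convergent instances above each threshold. A further instance, with six agents and one variable, satisfies (1) and does not converge.

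Section II reviews earlier work, and Sections III and IV fix the notation and the problem. Sections V and VI contain the convergence theorems. Section VII shows that the thresholds are exact, and Section VIII concludes. The longer proofs are in the appendices.

## II. Related Work

Distributed *first-order* methods with gradient tracking converge with a constant step-size [2]–[4]. For convex objectives, Qu and Li [4] prove an $O(1/k)$ rate for averaged iterates with steps of order $(1-\lambda)^2/L$. Unequal scalar steps are treated in [2], [5] under restrictions on their spread. Koloskova, Lin and Stich [6] show that the dependence on the network improves when the mixing matrix has no eigenvalue near $-1$.

*Primal-dual* analyses give network-independent steps on symmetric networks [7], [8], and accelerated methods attain optimal first-order complexity [9]. These arguments measure distance to a solution in a fixed metric. They do not cover matrices that vary freely across agents and iterations.

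Distributed *second-order* methods obtain faster rates from exact Hessians, Hessian continuity and repeated consensus rounds [10]–[12]. Distributed *quasi-Newton* methods, such as D-BFGS [13], use gradients only.

The closest results to ours concern gradient tracking with local matrices. Zhang, Liu, So and Ling [14] prove linear convergence for strongly convex problems when the matrices are bounded above and below. Their step-size shrinks with $(1-\lambda)^2$, with the condition number, and with the ratio of the two bounds. Scutari and Sun [15] treat local surrogate models on time-varying digraphs. Recent papers analyze local quasi-Newton updates [16], local Newton directions [17], and step-size design for scalar quadratics [18]. To our knowledge, none of these works gives a necessary and sufficient step-size condition for arbitrary bounded matrices.

Our proofs draw on the dissipativity approach to algorithm analysis [19], which was applied to distributed first-order methods in [20]. The use of rotating trajectories to refute convergence appears in [21] for the heavy-ball method. What we add is a storage function for DQN that does not involve the matrices $C_i$, together with trajectories that match it exactly.

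## III. Notation and Preliminaries

A bold symbol $\mathbf a\in\mathbb R^{N\times n}$ has the agents' vectors $a_i$ as its rows. Norms and inner products are Euclidean or Frobenius, and $\|\cdot\|_2$ is the spectral norm. We write

$$J=\tfrac1N\mathbf 1\mathbf 1^{\mathsf T},\qquad \bar{\mathbf a}=J\mathbf a,\qquad \tilde{\mathbf a}=\mathbf a-\bar{\mathbf a},\qquad a_{\rm av}=\tfrac1N\textstyle\sum_i a_i.$$

The mean $\bar{\mathbf a}$ and the disagreement $\tilde{\mathbf a}$ lie in orthogonal subspaces. An asterisk denotes conjugate transposition.

We use two standard inequalities [22, Theorem 2.1.5]. If $F$ is convex and $L$-smooth, $s=x'-x$ and $y=\nabla F(x')-\nabla F(x)$, then

$$F(x')-F(x)\le\langle\nabla F(x'),s\rangle-\frac{\|y\|^2}{2L},\qquad \frac{\|y\|^2}{L}\le\langle y,s\rangle.\tag{2}$$

## IV. Problem Formulation and Centralized Quasi-Newton Methods

The agents solve

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x)=\frac1N\sum_{i=1}^N f_i(x),$$

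where $f_i$ is known only to agent $i$. Section VI adds a shared constraint $Ax=b$.

**Assumption 1.** Each $f_i$ is convex and $L$-smooth, and $f^\star=\inf f$ is finite.

An iteration of DQN contains three exchanges, with mixing matrices $W_x^{(k)},W_v^{(k)},W_z^{(k)}$. Agent $i$ uses a step-size $\alpha_i^{(k)}>0$.

**Assumption 2.** For some $\lambda\in(0,1)$, one of the following settings holds.

- **(S) Symmetric.** All mixing matrices equal one symmetric $W$ with $W\mathbf 1=\mathbf 1$, $\|W-J\|_2\le\lambda$ and $W\succeq(1-\sqrt2)I$. At each iteration the agents use a common step-size.
- **(G) General.** Every mixing matrix is doubly stochastic and within spectral distance $\lambda$ of $J$. It may change from one exchange to the next. At each iteration the agents use a common step-size.
- **(U) Uncoordinated.** The matrices $W_x^{(k)},W_v^{(k)}$ are as in (G), and $W_z^{(k)}$ is any doubly stochastic matrix. Step-sizes may differ between agents.

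Settings (G) and (U) contain the network model of [1], with common and unequal steps respectively. Setting (U) also allows $W_z=I$, which omits one exchange. If a symmetric doubly stochastic $W$ violates the eigenvalue bound in (S), then $(I+2W)/3$ satisfies it at no extra communication cost. We write $\delta=1-\lambda$.

A centralized quasi-Newton method takes the step $x^+=x-\alpha C\nabla f(x)$, where $C$ comes from a rule such as BFGS or DFP. If $0\preceq\alpha C\preceq hI$ and $hL<2$, the objective cannot increase. A scalar quadratic shows that the constant $2$ is best possible. We seek its counterpart on a network.

**Assumption 3.** The matrices $C_i^{(k)}$ are symmetric, and there are $h>0$ and $\mu_k\ge0$ such that

$$\mu_kI\preceq\alpha_j^{(k)}C_i^{(k)}\preceq hI\qquad\text{for all }i,j,k.$$

The matrices may depend on the history in any way. In the notation of [1], one can take $h=\alpha_{\max}\gamma$.

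## V. Distributed Unconstrained Optimization

Let $g_i^{(k)}=\nabla f_i(x_i^{(k)})$. Starting from any $\mathbf x^{(0)}$ and from $\mathbf v^{(0)}=\mathbf g^{(0)}$, DQN repeats

$$\begin{aligned}
d_i^{(k)}&=-C_i^{(k)}v_i^{(k)},\qquad \mathbf z^{(k)}=W_z^{(k)}\mathbf d^{(k)},\\
\mathbf x^{(k+1)}&=W_x^{(k)}\big(\mathbf x^{(k)}+\boldsymbol\alpha^{(k)}\mathbf z^{(k)}\big),\\
\mathbf v^{(k+1)}&=W_v^{(k)}\big(\mathbf v^{(k)}+\mathbf g^{(k+1)}-\mathbf g^{(k)}\big),
\end{aligned}\tag{3}$$

where $\boldsymbol\alpha^{(k)}=\operatorname{diag}(\alpha_i^{(k)})$. In [1], $C_i$ is updated from the secant pair formed by the latest increments $(\Delta x_i,\Delta v_i)$.

Let $\psi(c)=(4c-2)/c^2$, which decreases on $[1,\infty)$ from $\psi(1)=2$. The three thresholds are

$$H_{\rm S}=\psi(c_{\rm S}),\qquad c_{\rm S}=\max\Big\{1,\frac{\lambda(1+\lambda)}{1-\lambda}\Big\},$$

$$H_{\rm G}=\begin{cases}
2,&\lambda\le\sqrt2-1,\\[2pt]
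\psi\Big(\dfrac{\lambda(1-\lambda)}{(1+\lambda)(1-2\lambda)}\Big),&\sqrt2-1<\lambda<1/\sqrt5,\\[8pt]
\dfrac{(1-\lambda)^2}{2\lambda^3},&\lambda\ge1/\sqrt5,
\end{cases}$$

$$H_{\rm U}=\min\Big\{2,\frac{(1-\lambda)^2}{2\lambda^2}\Big\}.$$

Let $H$ be the threshold of the setting in force. Throughout this section, Assumptions 1–3 hold and

$$hL<H.\tag{4}$$

We measure the margin in (4) by $\varepsilon=\frac13\big(1-\sqrt{hL/H}\big)$, and put $\Gamma_k=N\big(f(x_{\rm av}^{(k)})-f^\star\big)$.

**Lemma 1 (Descent).** *There are nonnegative sequences $V_k,S_k,D_k$, $k\ge1$, such that*

$$V_{k+1}\le V_k-\varepsilon(D_k+\delta S_k),\tag{5}$$

$$\Gamma_k+\varepsilon S_k\le V_k\le\Gamma_k+2S_k,\qquad S_k\ge\tfrac L2\|\tilde{\mathbf x}^{(k)}\|^2,\tag{6}$$

$$D_k\ge\max\Big\{\mu_k\|\mathbf v^{(k)}\|^2,\ \frac{\|\boldsymbol\alpha^{(k)}\mathbf z^{(k)}\|^2}{h},\ \frac{\|\mathbf g^{(k+1)}-\mathbf g^{(k)}\|^2}{2L}\Big\}.\tag{7}$$

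*If the agents start from a common point, then $V_1\le\Gamma_0+26\|\mathbf g^{(0)}\|^2/L$.*

*Proof.* See Appendix A. ∎

The first consequence requires no lower bound on the matrices.

**Theorem 1 (Consensus).** *The sequences $\|\tilde{\mathbf x}^{(k)}\|$, $\|\tilde{\mathbf v}^{(k)}\|$ and $\|\boldsymbol\alpha^{(k)}\mathbf z^{(k)}\|$ are square-summable, and hence tend to zero.*

*Proof.* See Appendix B. ∎

For the rates, let $\Delta=V_1/N$, let $M_k=\sum_{l=1}^{k-1}\mu_l$, and define

$$\mathrm{err}_k=f(x_{\rm av}^{(k)})-f^\star+\frac{\varepsilon L}{2N}\|\tilde{\mathbf x}^{(k)}\|^2.$$

**Theorem 2 (Convergence of the Objective Value).**

*(a) Suppose that the set of minimizers of $f$ is nonempty and bounded. Let $R$ be the largest distance from a point of $\{f\le f^\star+\Delta\}$ to that set. Whenever $M_k>0$,*

$$\mathrm{err}_k\le\max\Big\{\frac{72R^2}{\varepsilon M_k},\ \Delta\, e^{-\varepsilon LM_k/32}\Big\}.$$

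*Thus $\mathrm{err}_k\to0$ if $\sum_k\mu_k=\infty$, and $\mathrm{err}_k=O(1/k)$ if $\inf_k\mu_k>0$.*

*(b) Suppose that $\|\nabla f\|^2\ge2m(f-f^\star)$ everywhere, with $0<m\le L$. Then*

$$\mathrm{err}_k\le\Delta\, e^{-\varepsilon mM_k/13}.$$

*If also $\inf_k\mu_k>0$, all $x_i^{(k)}$ converge linearly to one minimizer.*

*(c) If $\inf_k\mu_k>0$, then $\mathrm{err}_k\to0$, even when the set of minimizers is unbounded or empty.*

*Proof.* See Appendix B. ∎

With a common starting point, Lemma 1 bounds $\Delta$, and hence $R$, independently of the network. For a fixed margin $\varepsilon$, the network then affects these rates only through the admissible step.

**Remark 1 (Ill-conditioning).** Recursion (3) keeps its form under a linear change of variables. The theorems therefore hold in the norm of any $P\succ0$, which the agents need not know. Suppose that $\nabla^2f_i\preceq LP$, $\nabla^2f\succeq mP$ and $\mu P^{-1}\preceq\alpha C_i^{(k)}\preceq hP^{-1}$, with $hL=H_{\rm S}/2$. Since $H_{\rm S}\ge2/c_{\rm S}\ge\delta$, the error bound in setting (S) halves every $O\big(\frac Lm\cdot\frac h\mu\cdot\frac1\delta\big)$ iterations, whatever the condition number of $P$.

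**Remark 2 (BFGS without a lower safeguard).** Fix $\alpha$ with $\alpha\gamma L<H$, and fix $\Lambda>0$. Start from $0\prec C_i^{(0)}\preceq\gamma I$. Apply the BFGS update only when $0<\|\Delta v_i\|^2\le\Lambda\,\Delta v_i^{\mathsf T}\Delta x_i$, and then cap the eigenvalues at $\gamma$. As in Powell's trace argument [23], the update raises $\operatorname{tr}C_i^{-1}$ by at most $\Lambda$. The cap raises it by at most $n/\gamma$. We can therefore take $\mu_k$ of order $1/k$, and Theorem 2(a) gives convergence.

**Remark 3 (Recovering the centralized step).** Setting (S) permits negative weights, so Chebyshev mixing [9] is allowed. Let $W$ be symmetric with $W\mathbf 1=\mathbf 1$ and $\|W-J\|_2\le\lambda$. Let $T_r$ be the Chebyshev polynomial of degree $r=\lceil1.1/\sqrt\delta\rceil$. Then $T_r(1/\lambda)\ge\cosh(r\sqrt{2\delta})>1+\sqrt2$. Hence $T_r(W/\lambda)/T_r(1/\lambda)$ satisfies (S) with threshold $2$, at a cost of $r$ rounds per exchange.

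**Remark 4 (Limits of the conclusions).** Some lower condition on the matrices is needed, since summable steps can stall on a scalar quadratic.

Under $\sum_k\mu_k=\infty$ alone, the iterates need not have a single limit. Take one agent, $\alpha=1$, and $f(a,b)=\frac12\operatorname{dist}(a,[-1,1])^2+\frac12b^2$. Start from $(0,1)$ and use

$$C^{(k)}=\begin{pmatrix}1/2&\pm\sqrt{\eta_k}/2\\ \pm\sqrt{\eta_k}/2&\eta_k\end{pmatrix},\qquad\eta_k=\frac1{2k+2}.$$

The eigenvalues lie in $[\eta_k/4,1]$. The second coordinate decays like $k^{-1/2}$, and the first moves by steps of order $1/k$. Suitable signs make the first coordinate oscillate in $[-1,1]$ forever.

## VI. Distributed Constrained Optimization

Now minimize $f$ subject to $Ax=b$, where all agents know $A$ and $b$. EC-DQN [1] uses (3), with $d_i$ obtained from

$$\begin{pmatrix}B_i^{(k)}&A^{\mathsf T}\\A&0\end{pmatrix}\begin{pmatrix}d_i^{(k)}\\ \beta_i\end{pmatrix}=-\begin{pmatrix}v_i^{(k)}\\Ax_i^{(k)}-b\end{pmatrix},\tag{8}$$

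where $B_i^{(k)}\succ0$ estimates the Hessian. Its convergence is stated in [1] without a proof. We assume a feasible start, which each agent can compute locally. Let $Ax^\circ=b$, and let the columns of $Z$ be an orthonormal basis of $\ker A$.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and that $Ax_i^{(0)}=b$ for all $i$. Suppose also that the matrices $(Z^{\mathsf T}B_i^{(k)}Z)^{-1}$ satisfy Assumption 3 and (4). Then all iterates of EC-DQN are feasible. Theorems 1 and 2 hold for the restriction of $f$ to $\{Ax=b\}$, with trackers $Z^{\mathsf T}v_i^{(k)}$.*

*Proof.* At a feasible point, (8) gives $d_i=-Z(Z^{\mathsf T}B_iZ)^{-1}Z^{\mathsf T}v_i\in\ker A$. The rows of each mixing matrix sum to one, so feasibility persists. Write $x_i=x^\circ+Z\chi_i$. Then $(\chi_i,Z^{\mathsf T}v_i)$ follows (3) with the matrices $(Z^{\mathsf T}B_iZ)^{-1}$ and the objectives $\chi\mapsto f_i(x^\circ+Z\chi)$. These objectives satisfy Assumption 1. ∎

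In particular, the step-size requirement holds if $B_i^{(k)}\succeq I/\gamma$ and $\alpha_{\max}\gamma L<H$.

## VII. Worst-Case Evaluations of DQN

We evaluate DQN on instances whose trajectories can be written down exactly.

### A. Exactness of the Thresholds

**Theorem 4 (Necessity).** *Fix one of the settings (S), (G), (U), any $\lambda\in(0,1)$, and $h,L>0$ with $hL>H$. There is an instance satisfying Assumptions 1–3 in which every agent stays at a constant positive distance from the unique minimizer. It has two agents, $n\le4$, strongly convex quadratic objectives, a common constant step-size, and $\inf_k\mu_k>0$.*

*In setting (S), such an instance also exists, in a suitable dimension, for every admissible $W$ that has $\|W-J\|_2=\lambda$ and is invariant under a transitive group of permutations of the agents. In setting (U), one can take $W_z=I$ and one fixed symmetric matrix $W_x=W_v$.*

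*Proof.* See Appendix C. ∎

For example, $H_{\rm S}$ is exact on each ring of at least four agents with weights $1/3$. Adding a coordinate that is fixed by a constraint turns these instances into counterexamples for EC-DQN.

The table compares the thresholds with (1) at $\min\{n,N\}=40$, the value in the main experiments of [1].

| $\lambda$ | Bound (1) | $H_{\rm S}$ | $H_{\rm G}$ | $H_{\rm U}$ |
|---|---|---|---|---|
| 0.3 | 2.05 | 2 | 2 | 2 |
| 0.5 | 0.316 | 1.78 | 1 | 0.5 |
| 0.7 | 0.0691 | 0.881 | 0.131 | 0.0918 |
| 0.9 | 0.0108 | 0.227 | 0.00686 | 0.00617 |

### B. A Fixed Network on Which Condition (1) Fails

For $\lambda$ near one, $H_{\rm G}$ is smaller than the bound (1). A reduction of this order is unavoidable even with one fixed mixing matrix and with BFGS or DFP updates.

Take six agents indexed modulo $6$, let $n=1$, and set $(Wa)_i=\lambda a_{i+1}+(1-\lambda)a_{\rm av}$. This matrix is doubly stochastic, and $\|W-J\|_2=\lambda$. Let $\sigma$ be the periodic sequence $1,0,-1,-1,0,1,\dots$. It has mean zero and satisfies

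$$\sigma_{j+1}-\sigma_j=\sigma_{j+2},\qquad\sigma_{j+3}=-\sigma_j,\qquad\sigma_j\sigma_{j+2}\le0.$$

Put $K=\lambda L/(1-\lambda)$ and

$$f_i(x)=\tfrac L2x^2+(K\sigma_{i+2}-L\sigma_i)x,\qquad C_i=\gamma,\qquad\alpha\gamma L=\frac{(1-\lambda)^2}{\lambda^3}.$$

The minimizer of $f$ is $0$. However,

$$x_i^{(k)}=\sigma_{i+k},\qquad v_i^{(k)}=K\sigma_{i+k+2},\qquad z_i^{(k)}=\gamma\lambda K\sigma_{i+k}$$

solves (3) with $\mathbf v^{(0)}=\mathbf g^{(0)}$, because $\lambda(K+L)=K$ and $\lambda(1+\alpha\gamma\lambda K)=1$.

For $\lambda>1/2$ this instance satisfies (1), so (1) is not sufficient. Moreover, $\Delta x_i\Delta v_i=K\sigma_{i+k+2}\sigma_{i+k+4}\le0$ at every iteration. BFGS and DFP therefore produce exactly this trajectory under the usual rule of skipping pairs without positive curvature.

For a single fixed, possibly nonsymmetric matrix and a common step-size, the threshold thus lies between $H_{\rm G}$ and $\min\{2,(1-\lambda)^2/\lambda^3\}$. These values differ by a factor of at most two, and they coincide for $\lambda\le\sqrt2-1$.

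## VIII. Conclusion

We have found the exact step-size thresholds of DQN and EC-DQN for arbitrary bounded curvature estimates in three settings, and proved last-iterate rates below them. Two questions remain open. For one fixed mixing matrix outside setting (S), a gap of at most a factor of two remains in the worst-case threshold. Also, our thresholds are worst-case over all matrix sequences, so a particular secant rule might permit larger steps. We have not shown that BFGS or DFP learns the favorable metric of Remark 1.

## Appendix A. Proof of Lemma 1

We omit the index $k$ and mark index $k+1$ by a plus sign. The mixing matrices preserve means, so $\bar{\mathbf v}=\bar{\mathbf g}$ at every iteration. Set $\theta=\lambda$ in (S) and (G), and $\theta=1$ in (U).

### 1. Parameters

In each setting, $H=2(2c-1)/t^2$ for the following numbers $t\ge c\ge1$.

| Setting | $c$ | $t$ |
|---|---|---|
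| (S) | $c_{\rm S}$ | $c$ |
| (G), $\lambda\le\sqrt2-1$ | $1$ | $1$ |
| (G), $\sqrt2-1<\lambda<1/\sqrt5$ | $\frac{\lambda(1-\lambda)}{(1+\lambda)(1-2\lambda)}$ | $c$ |
| (G), $\lambda\ge1/\sqrt5$ | $\frac{1+\lambda}{2\lambda}$ | $\frac{2\lambda}{1-\lambda}$ |
| (U) | $1$ | $\max\{1,\frac{2\lambda}{1-\lambda}\}$ |

In (G) and (U), substitution shows that

$$(2c-1)a+b\le t,\qquad\text{where } a=\frac{\lambda\theta}{\delta},\quad b=\frac\lambda\delta.\tag{9}$$

Equality holds in the last two cases of (G).

### 2. Eliminating the matrices

Define

$$\mathbf p=\boldsymbol\alpha\mathbf z,\qquad\hat\alpha_j=\sum_i\alpha_i[W_z]_{ij},\qquad u_j=\hat\alpha_jd_j,\qquad E=-\langle\mathbf u,\mathbf v\rangle.$$

Then $\bar{\mathbf p}=\bar{\mathbf u}$. Each $\hat\alpha_j$ is either the common step-size or a convex combination of the step-sizes. Hence $\mu_kI\preceq\hat\alpha_jC_j\preceq hI$, which gives

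$$E\ge\mu_k\|\mathbf v\|^2,\qquad\|\mathbf u\|^2\le hE.$$

In (S) and (G) we have $\mathbf p=W_z\mathbf u$. In (U), Jensen's inequality gives

$$\|\mathbf p\|^2\le\sum_{i,j}[W_z]_{ij}\alpha_i^2\|C_jv_j\|^2\le h\sum_j\hat\alpha_jv_j^{\mathsf T}C_jv_j=hE.$$

With $U=(hE-\|\bar{\mathbf u}\|^2)^{1/2}$, we therefore have in every setting

$$\|\mathbf p\|^2\le hE,\qquad\|\tilde{\mathbf u}\|\le U,\qquad\|\tilde{\mathbf p}\|\le\theta U.\tag{10}$$

### 3. The objective term

Let $\mathbf s=\mathbf x^+-\mathbf x$ and $\mathbf y=\mathbf g^+-\mathbf g$, so that $\bar{\mathbf s}=\bar{\mathbf u}$. Define

$$\Phi=\sum_if_i(x_i)-\langle\mathbf g,\tilde{\mathbf x}\rangle-Nf^\star,\qquad D=E+\frac{2c-1}{2L}\|\mathbf y\|^2.$$

This $D$ satisfies (7). The quantity $\Phi+Nf^\star$ is the sum of the local tangent planes evaluated at $x_{\rm av}$. Convexity and smoothness therefore give

$$\Gamma-\tfrac L2\|\tilde{\mathbf x}\|^2\le\Phi\le\Gamma.\tag{11}$$

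Add $c-1$ times the second inequality in (2) to the first, and sum over the agents:

$$\sum_i\big(f_i(x_i^+)-f_i(x_i)\big)\le\langle\mathbf g,\mathbf s\rangle+c\langle\mathbf y,\mathbf s\rangle-\frac{2c-1}{2L}\|\mathbf y\|^2.$$

We also have the identities

$$\langle\mathbf g^+,\tilde{\mathbf x}^+\rangle-\langle\mathbf g,\tilde{\mathbf x}\rangle=\langle\tilde{\mathbf y},\tilde{\mathbf x}^+\rangle+\langle\mathbf g,\tilde{\mathbf s}\rangle,$$

$$\langle\mathbf g,\mathbf s-\tilde{\mathbf s}\rangle=\langle\bar{\mathbf v},\bar{\mathbf u}\rangle=-E-\langle\tilde{\mathbf u},\tilde{\mathbf v}\rangle.$$

Together these yield

$$\Phi^+-\Phi\le-D+c\langle\bar{\mathbf y},\bar{\mathbf u}\rangle+X,\qquad X=\langle\tilde{\mathbf y},(c-1)\tilde{\mathbf x}^+-c\tilde{\mathbf x}\rangle-\langle\tilde{\mathbf u},\tilde{\mathbf v}\rangle.\tag{12}$$

### 4. The storage function

Put

$$\rho=\frac{(1-3\varepsilon)(2c-1)}{Lt},\qquad Y=\frac t2\Big(\rho\|\tilde{\mathbf y}\|^2+\frac{U^2}\rho\Big).$$

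We construct $S$ such that, for $k\ge1$,

$$X+S^+-S\le Y,\qquad S^+\le\lambda S+2Y,\qquad S\ge\tfrac L2\|\tilde{\mathbf x}\|^2.\tag{13}$$

**Settings (G) and (U).** By (3) and (10),

$$\|\tilde{\mathbf x}^+\|\le\lambda\|\tilde{\mathbf x}\|+\delta aU,\qquad\|\tilde{\mathbf v}^+\|\le\lambda\|\tilde{\mathbf v}\|+\delta b\|\tilde{\mathbf y}\|.$$

Since $\lambda+\delta=1$, convexity of the square gives

$$\|\tilde{\mathbf x}^+\|^2-\lambda\|\tilde{\mathbf x}\|^2\le\delta a^2U^2,\qquad\|\tilde{\mathbf v}^+\|^2-\lambda\|\tilde{\mathbf v}\|^2\le\delta b^2\|\tilde{\mathbf y}\|^2.\tag{14}$$

Let $\kappa=c+(2c-1)\lambda/\delta$, so that $\kappa+c-1=(2c-1)/\delta$. Define

$$S=\frac{\kappa}{2\rho a}\|\tilde{\mathbf x}\|^2+\frac{\rho}{2b\delta}\|\tilde{\mathbf v}\|^2.$$

Young's inequality gives

$$X\le\frac{(2c-1)a\rho}2\|\tilde{\mathbf y}\|^2+\frac{(c-1)\|\tilde{\mathbf x}^+\|^2+c\|\tilde{\mathbf x}\|^2}{2\rho a}+\frac{bU^2}{2\rho}+\frac{\rho\|\tilde{\mathbf v}\|^2}{2b}.$$

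After we add $S^+-S$, the terms in $\tilde{\mathbf x}$ and $\tilde{\mathbf v}$ become

$$\frac{2c-1}{2\rho a\delta}\big(\|\tilde{\mathbf x}^+\|^2-\lambda\|\tilde{\mathbf x}\|^2\big)+\frac\rho{2b\delta}\big(\|\tilde{\mathbf v}^+\|^2-\lambda\|\tilde{\mathbf v}\|^2\big).$$

By (14) and (9),

$$X+S^+-S\le\frac{(2c-1)a+b}2\Big(\rho\|\tilde{\mathbf y}\|^2+\frac{U^2}\rho\Big)\le Y.$$

Since $\kappa\delta\le2c-1$, (14) and (9) also give $S^+-\lambda S\le Y$. Finally, $\kappa\ge(2c-1)a$ implies $\kappa/(2\rho a)\ge Lt/2\ge L/2$. This proves (13).

**Setting (S).** Expand all disagreement terms in an orthonormal eigenbasis of $W$ on $\mathbf 1^\perp$. Treat each eigenvector and each coordinate of $\mathbb R^n$ separately. For an eigenvalue $w$, the scalar components satisfy

$$x^+=wx+w^2u,\qquad v^+=wv+wy.$$

If $w=0$, then $x=v=0$ for $k\ge1$, and the component contributes nothing. Otherwise put $\xi=x/w^2$ and $\zeta=v/w$, so that $\xi^+=w\xi+u$ and $\zeta^+=w\zeta+y$. Define

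$$\hat u=(1-w^2)\xi-wu,\qquad\hat y=(1-w^2)\zeta-wy.$$

Expanding the squares shows that

$$\hat u^2=u^2-(1-w^2)\big((\xi^+)^2-\xi^2\big),\qquad\hat y^2=y^2-(1-w^2)\big((\zeta^+)^2-\zeta^2\big).\tag{15}$$

Let

$$\beta=w^2\big(c(1-w)+w\big)>0,\qquad e=(c-1)w^2-\frac{w(\beta+w)}{1-w^2}.$$

The contribution of this component to $X$ is

$$X_w=(c-1)w^2uy-\beta y\xi-wu\zeta=e\,uy-\frac{\beta y\hat u+wu\hat y}{1-w^2}.$$

Set

$$S_w=\frac{\beta\xi^2}{2\rho}+\frac{\rho|w|\zeta^2}2,$$

and let $S$ be the sum of these terms over all components. Apply Young's inequality to the three products in $X_w$, with weight $\rho$ on $y$ and $\hat y$. Then (15) gives

$$X_w+S_w^+-S_w\le\frac\tau2\Big(\rho y^2+\frac{u^2}\rho\Big),\qquad\tau=|e|+\frac{\beta+|w|}{1-w^2}.$$

Computing $\frac{\beta+w}{1-w^2}\mp e$, we find

$$\tau=\max\Big\{\frac{w(1+w)}{1-w},\ w+(c-1)\frac{2w^2}{1+w}\Big\}+\frac{|w|-w}{1-w^2}.$$

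We claim that $\tau\le c$. Note that $2w^2\le1+w$ on $[-\frac12,1]$.

- If $0<w\le\lambda$, both entries of the maximum are at most $c$, and the last term vanishes.
- If $1-\sqrt2\le w<0$, both entries are at most $c-1$, and the last term is $2|w|/(1-w^2)\le1$.

Since $t=c$ and $\|\tilde{\mathbf u}\|\le U$, summing over the components gives the first inequality in (13).

Next, $(\xi^+)^2\le|w|\xi^2+u^2/(1-|w|)$, and likewise for $\zeta$ and $y$. Both $\beta/(1-|w|)$ and $|w|/(1-|w|)$ are at most $2\tau\le2c$. This gives the second inequality in (13).

For the third, we have $c(1-w)+w\ge2w^2$. For $w>0$ this follows from $c(1-w)\ge w(1+w)$, and for $w<0$ the left side is at least $1$. Since $\rho\le2/L$, we get $S_w\ge x^2/\rho\ge Lx^2/2$.

### 5. Combining the estimates

We have $hL=(1-3\varepsilon)^2\cdot2(2c-1)/t^2$, so $th/(2\rho)=1-3\varepsilon$. Consequently

$$Y+\frac t2\Big(\rho\|\bar{\mathbf y}\|^2+\frac{\|\bar{\mathbf u}\|^2}\rho\Big)=\frac t2\Big(\rho\|\mathbf y\|^2+\frac{hE}\rho\Big)=(1-3\varepsilon)D.$$

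Because $c\le t$, it follows that $c\langle\bar{\mathbf y},\bar{\mathbf u}\rangle+Y\le(1-3\varepsilon)D$. Also $Y\le D$. By (12) and (13),

$$(\Phi+S)^+-(\Phi+S)\le-3\varepsilon D,\qquad S^+-S\le-\delta S+2D.$$

Thus $V=\Phi+(1+\varepsilon)S$ satisfies (5). Inequalities (11) and (13) give (6).

For a common starting point, let $G=\|\mathbf g^{(0)}\|$. Since $hL\le2$,

$$E_0\le2G^2/L,\qquad\|\mathbf x^{(1)}-\mathbf x^{(0)}\|\le2G/L,\qquad\|\mathbf g^{(1)}\|\le3G.$$

Smoothness gives $\Gamma_1\le\Gamma_0+4G^2/L$. The $x$-part of $S_1$ is at most $thE_0/(2\rho)\le2G^2/L$. This follows from (14) in (G) and (U), and from $\xi^{(1)}=u^{(0)}$ and $\beta\le c$ in (S). Because $\mathbf v^{(1)}=W_v^{(0)}\mathbf g^{(1)}$, the $v$-part of $S_1$ is at most $\rho\|\mathbf g^{(1)}\|^2/2\le9G^2/L$. Hence $V_1\le\Gamma_1+2S_1\le\Gamma_0+26G^2/L$. ∎

## Appendix B. Proofs of Theorems 1 and 2

**Theorem 1.** Summing (5) shows that $\sum_k(D_k+\delta S_k)<\infty$. By (6) and (7), the sequences $\tilde{\mathbf x}^{(k)}$, $\mathbf p^{(k)}$ and $\mathbf y^{(k)}$ are square-summable. So is $\tilde{\mathbf v}^{(k)}$, because $\|\tilde{\mathbf v}^+\|\le\lambda(\|\tilde{\mathbf v}\|+\|\mathbf y\|)$. ∎

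**Theorem 2.** We first show that $H\le4\delta$. In every setting $t\ge c_{\rm S}$, so $H\le\psi(t)\le H_{\rm S}\le2$. This settles the case $\lambda\le1/2$. For $\lambda>1/2$,

$$H_{\rm S}=\frac{2\delta(2\lambda^2+3\lambda-1)}{\lambda^2(1+\lambda)^2}\le4\delta,$$

because $2\lambda^2(1+\lambda)^2-(2\lambda^2+3\lambda-1)=2\lambda^4+(2\lambda-1)^2(\lambda+1)\ge0$. In particular, $\mu_kL\le4\delta$.

Since $\bar{\mathbf v}=\bar{\mathbf g}$, smoothness gives $\sqrt N\|\nabla f(x_{\rm av})\|\le\|\mathbf v\|+L\|\tilde{\mathbf x}\|$. By (6), (7) and Cauchy–Schwarz,

$$\mu_kN\|\nabla f(x_{\rm av}^{(k)})\|^2\le\big(\sqrt{D_k}+\sqrt{8\delta S_k}\big)^2\le9(D_k+\delta S_k).\tag{16}$$

We also have $\mathrm{err}_k\le V_k/N$, so it suffices to bound $V_k$. We may assume $V_k>0$.

*(a)* A convex function with a nonempty bounded set of minimizers has bounded sublevel sets, so $R<\infty$. For $l\ge1$ we have $\Gamma_l\le V_1$, and convexity gives $\Gamma_l\le NR\|\nabla f(x_{\rm av}^{(l)})\|$. Each iteration $l$ is of one of two types.

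- If $\Gamma_l\ge V_l/2$, then (5) and (16) give $V_{l+1}\le V_l-\varepsilon\mu_lV_l^2/(36NR^2)$. Hence $1/V_{l+1}\ge1/V_l+\varepsilon\mu_l/(36NR^2)$.
- Otherwise $S_l\ge V_l/4$ by (6). Hence $V_{l+1}\le(1-\varepsilon\delta/4)V_l\le e^{-\varepsilon L\mu_l/16}V_l$.

The sequence $V_l$ never increases, and one of the two types accounts for at least half of $M_k$. The two possibilities give the two terms of the bound.

*(b)* By (16), $m\mu_k\Gamma_k\le\frac92(D_k+\delta S_k)$. Also $2m\mu_kS_k\le8\delta S_k$. Hence $m\mu_kV_k\le13(D_k+\delta S_k)$, and (5) gives the bound.

If $\inf_k\mu_k>0$, then $\|\mathbf p^{(k)}\|^2\le hD_k\le hV_k/\varepsilon$ decays geometrically. So $x_{\rm av}^{(k)}$ converges linearly, and its limit is a minimizer. The disagreement $\tilde{\mathbf x}^{(k)}$ decays geometrically by (6).

*(c)* By (16), $\sum_k\|\nabla f(x_{\rm av}^{(k)})\|^2<\infty$, so $\liminf_k\sqrt k\,\|\nabla f(x_{\rm av}^{(k)})\|=0$. The steps are square-summable, so $\|x_{\rm av}^{(k)}\|=O(\sqrt k)$. For any fixed $x$, convexity gives

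$$f(x_{\rm av}^{(k)})-f(x)\le\|\nabla f(x_{\rm av}^{(k)})\|\,\|x_{\rm av}^{(k)}-x\|.$$

Therefore $\liminf_k\Gamma_k=0$. Since $S_k\to0$ and $V_k$ is monotone, (6) gives $V_k\to0$. ∎

## Appendix C. Proof of Theorem 4

Rescale so that $L=1$, and take all step-sizes equal to $1$. If $H=2$, let $f_i(x)=x^2/2$ and $C_i=2$, and start all agents at $1$. On any network, the iterates alternate between $1$ and $-1$. From now on, assume $H<2$.

### 1. An interpolation fact

Let $p,q$ be real or complex vectors such that $q^*p$ is real and $\|q\|^2<\ell\,q^*p$, where $\ell>0$. Put $r=\ell p-q$. Then $r^*q>0$ and $\ell\,r^*p=\|r\|^2+r^*q>0$. The Hermitian matrix

$$\ell I-\frac{rr^*}{r^*p}\tag{17}$$

maps $p$ to $q$. Each of its eigenvalues equals $\ell$ or $r^*q/r^*p\in(0,\ell)$.

### 2. Rotating trajectories

Let $W_x,W_v,W_z$ be constant in time. Suppose there are unit vectors $\phi_i\in\mathbb R^\nu$ with sum zero such that

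$$W_x\boldsymbol\phi=w_x\boldsymbol\phi,\qquad W_v\boldsymbol\phi=w_v\boldsymbol\phi,\qquad W_z\boldsymbol\phi=w_z\boldsymbol\phi.$$

Let $\omega\in\mathbb C$ with $|\omega|=1$. We seek complex amplitudes $\mathsf x_j,\mathsf u_j,\mathsf g_j,\mathsf v_j$, $j=0,1$, satisfying

$$\begin{aligned}
\omega\mathsf x_0&=\mathsf x_0+\mathsf u_0,&\mathsf v_0&=\mathsf g_0,\\
\omega\mathsf x_1&=w_x(\mathsf x_1+w_z\mathsf u_1),\qquad&\omega\mathsf v_1&=w_v\big(\mathsf v_1+(\omega-1)\mathsf g_1\big),
\end{aligned}\tag{18}$$

$$\sum_j\mathsf g_j^*\mathsf x_j\ \text{ is real and exceeds }\ \sum_j|\mathsf g_j|^2,\tag{19}$$

$$-\operatorname{Re}\sum_j\mathsf u_j^*\mathsf v_j>\frac1h\sum_j|\mathsf u_j|^2.\tag{20}$$

Such amplitudes produce the required instance as follows. Identify $\mathbb C^{1+\nu}$ with $\mathbb R^{2+2\nu}$ and set

$$x_i^{(k)}=\omega^k(\mathsf x_0,\ \mathsf x_1\phi_i).$$

Define $u_i^{(k)}$ and $v_i^{(k)}$ in the same way. Because $\|\phi_i\|=1$, the sums in (19) and (20) equal the corresponding inner products at each agent.

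By (19) and (17) with $\ell=1$, there is a Hermitian $Q_i$ with $0\prec Q_i\preceq I$ and $Q_ix_i^{(0)}=(\mathsf g_0,\mathsf g_1\phi_i)$. Define

$$f_i(x)=\tfrac12x^*Q_ix+\operatorname{Re}(l_i^*x),\qquad l_i=\big(0,(\mathsf v_1-\mathsf g_1)\phi_i\big).$$

These functions are strongly convex and $1$-smooth. Their average is minimized at $0$, since $\sum_il_i=0$. Moreover, $\nabla f_i(x_i^{(k)})=\omega^k(\mathsf g_0,\mathsf g_1\phi_i)+l_i$, which equals $v_i^{(0)}$ at $k=0$.

By (20) and the real version of (17) with $\ell=h$, there are real symmetric matrices $C_i^{(k)}$ with $C_i^{(k)}v_i^{(k)}=-u_i^{(k)}$. Their eigenvalues lie in $(0,h]$ and do not depend on $i$ or $k$.

By (18), these sequences solve (3). Finally, $\|x_i^{(k)}\|$ is constant, and it is positive by (19). It remains to find the amplitudes.

### 3. Setting (S)

Here $\lambda>\sqrt2-1$ and $c=\lambda(1+\lambda)/\delta>1$. For two agents, take $W=J+\lambda(I-J)$ and $\phi_i=\pm1$.

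For a transitive admissible $W$ with $\|W-J\|_2=\lambda$, the bound $W\succeq(1-\sqrt2)I$ forces $\lambda$ to be an eigenvalue. The projector onto its eigenspace commutes with the group, so it has constant diagonal. Arrange an orthonormal basis of that eigenspace as the columns of a matrix. Its rows then have equal length, and after rescaling they serve as the $\phi_i$. In both cases $w_x=w_v=w_z=\lambda$.

For real $a,b$ and $\omega\ne1$, set

$$\mathsf u_0=1,\qquad\mathsf u_1=-\frac{chb}2,\qquad\mathsf x_0=\frac1{\omega-1},\qquad\mathsf x_1=\frac{\lambda^2\mathsf u_1}{\omega-\lambda},$$

$$\mathsf g_0=\mathsf v_0=\frac a{\omega-1}+b(\omega\mathsf x_1)^*,\qquad\mathsf g_1=\frac b{\omega-1},\qquad\mathsf v_1=\frac{\lambda b}{\omega-\lambda}.$$

These amplitudes satisfy (18). Since $1/(\omega^*-1)=-\omega/(\omega-1)$, the terms involving $\mathsf x_1$ cancel in (19), and

$$\sum_j\mathsf g_j^*\mathsf x_j=\frac a{|\omega-1|^2}.$$

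Now let $\omega\to1$ along the unit circle. Using $\operatorname{Re}\frac1{\omega-1}=-\frac12$, we find

$$|\omega-1|^2\sum_j|\mathsf g_j|^2\to a^2+b^2,\qquad\operatorname{Re}\sum_j\mathsf u_j^*\mathsf v_j\to-\frac a2+cb\,\mathsf u_1.$$

Thus (19) and (20) hold for $\omega$ near $1$, provided that

$$b^2<a(1-a),\qquad\frac a2+\frac{c^2hb^2}4>\frac1h.\tag{21}$$

Choose $a=c/(2c-1)\in(0,1)$. Since $c^2H/4=c-\frac12$,

$$\frac a2+\frac{c^2H}4\,a(1-a)=\frac{c^2}{2(2c-1)}=\frac1H.$$

Because $h>H$, both inequalities in (21) hold when $b^2$ is slightly smaller than $a(1-a)$.

### 4. Settings (G) and (U)

Take two agents, $\phi_i=\pm1$, $\omega=-1$, and the doubly stochastic matrices

$$W_x=W_v=J-\lambda(I-J),\qquad W_z=J+\theta(I-J).$$

Let $(a_0,b_0)=(\frac12,\frac12)$ and $(a_1,b_1)=(\lambda\theta/\delta,\lambda/\delta)$. For real $\mathsf u_0,\mathsf u_1$ with $\mathsf u_0^2+\mathsf u_1^2=1$, and for $q>0$, set

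$$\mathsf x_0=-a_0\mathsf u_0,\qquad\mathsf g_0=\mathsf v_0=-q\mathsf u_0,$$

$$\mathsf x_1=a_1\mathsf u_1,\qquad\mathsf g_1=q\mathsf u_1,\qquad\mathsf v_1=-2b_1q\mathsf u_1.$$

These amplitudes satisfy (18). With $(a,b)=\sum_j\mathsf u_j^2(a_j,b_j)$, conditions (19) and (20) become $q<a$ and $2qb>1/h$. Since $h>H$, it suffices to choose the weights $\mathsf u_j^2$ so that $2ab=1/H$, and then take $q$ slightly below $a$.

In (U), and in (G) with $\lambda\ge1/\sqrt5$, take $\mathsf u_0=0$. Then $2ab=2\lambda^2\theta/\delta^2=1/H$.

In the remaining range of (G), take $c$ from the table in Appendix A. Then $(2c-1)a_j+b_j=c$ for both $j$. The condition $\lambda>\sqrt2-1$ gives $c>1$, so $(2c-1)a_0>b_0$. The condition $5\lambda^2<1$ gives $(2c-1)\lambda<1$, so $(2c-1)a_1<b_1$. Some convex combination therefore has $(2c-1)a=b=c/2$. For this choice,

$$2ab=\frac{c^2}{2(2c-1)}=\frac1H.\qquad∎$$
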